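# Sharp learning rates for backpropagation with momentum in networks with skip connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Klobusicky and Schonfeld proved that backpropagation with adaptive momentum converges on any directed acyclic graph if the weights stay bounded and the learning rate is small enough. We determine how small it must be. Consider tanh networks with one output, any depth and width, and connections that advance at most $b$ layers. Suppose that the data are normalized and that the whole weight vector stays in the Euclidean ball of radius $R\ge1$. Up to absolute constants, and for every momentum ratio in $[0,1)$, the threshold below which convergence is guaranteed is
$$R^{-2}e^{-\kappa_bR^2},\qquad \kappa_b=\sup_{u>0}\,u\sum_{i=1}^b e^{-iu}.$$
The exponent increases from $1/e$ without skip connections to $1$ with arbitrary ones. For a dense set of larger rates, we construct data on which an open set of bounded runs is attracted to a periodic orbit. The main tool is a version of Carleman's resolvent inequality with the optimal exponent for every bandwidth.

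## 1 Introduction

Skip connections let a layer read from layers other than its immediate predecessor. Dense architectures of this kind are widely used [10], and in full generality the network is a directed acyclic graph (DAG). Each new connection also creates paths along which a change in one weight can be amplified. This paper measures what those paths cost in learning rate.

Convergence of backpropagation with adaptive momentum was proved by Zhang et al. [17] for networks without hidden layers, and by Wu et al. [15] for one hidden layer. Agarwal, Klobusicky and Schonfeld [2] extended it to all DAGs. Assuming bounded weights, they show that the error decreases and its gradient tends to zero when
$$\eta<\frac{1-s}{C(1+s^2)}.\tag{1.1}$$
Here $\eta$ is the learning rate, $s\in[0,1)$ is the momentum ratio, and $C$ is an unspecified constant depending on the network and the bounds. Later work gives smoothness estimates for networks with skip connections [12] and convergence theorems for suitably scaled residual networks [6, 16]. Learning rates have also been derived for DAGs at random initialization [5]. These results do not identify the worst case permitted by a bound on the weights.

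We find that worst case for tanh networks with scalar output and normalized data. Let $R\ge 1$ bound the Euclidean norm of the weight vector, and let connections advance at most $b$ layers. Theorem 1 shows that the threshold for guaranteed convergence, over all depths and widths, has order exactly $R^{-2}e^{-\kappa_bR^2}$. So (1.1) can be improved in two ways: the factor $1-s$ can be removed, and the constant can be made independent of the size of the network. Beyond that, only an absolute factor can be gained. The first values of the exponent are
$$\kappa_1=1/e,\qquad \kappa_2\approx0.522,\qquad \kappa_3\approx0.609,$$
and $\kappa_\infty=1$. Each increase in the permitted length of a skip therefore costs a factor exponential in $R^2$.

The key estimate is Theorem 2. For a strictly triangular matrix $V$ of bandwidth $b$ and Frobenius norm $\|V\|$, it gives
$$\|(I-V)^{-1}\|_{\rm op}^2\le e^{7+\kappa_b\|V\|^2},\tag{1.2}$$
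which is sharp up to an absolute factor. The two extreme exponents are classical. For $b=1$, the value $1/e$ comes from the inequality of arithmetic and geometric means, which Neyshabur et al. [13] apply to layered networks. For $b=\infty$, Carleman's inequality [3] gives the bound $e^{1+\|V\|^2}$. To our knowledge the intermediate cases of (1.2) are new, as is the learning rate threshold for every $b$.

The extremal problem behind (1.2) is a noncyclic relative of the Shapiro–Diananda sums studied by Drinfeld [8] and Sadov [14]. Geometric sequences, rearrangement and common tangents all appear in that literature. We combine them with a relative entropy estimate for a random path through the network.

The oscillations in our examples arise from period doubling. Stable oscillations of gradient descent were studied by Chen and Bruna [4], and the stabilizing role of the third derivative was explained by Damian et al. [7]. We realize this mechanism in extremal networks, with every weight trained and with momentum started from rest.

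## 2 Architecture for a network with skip connections of bounded length

This section defines the networks and the algorithm and states the main theorem. The extremal networks are built in Section 3, and the proof is completed in Section 4.

### 2.1 DAG architecture and backpropagation

We use the model of [2]. The layers $0,\dots,L$ have $l_0,\dots,l_L$ nodes, with $l_L=1$. The matrix $v_{(i,j)}$ contains the weights from layer $i$ to layer $j>i$. Entries for absent edges are zero and are not trained. For an input row vector $x$,
$$H_0=x,\qquad S_j=\sum_{i<j}H_iv_{(i,j)},\qquad H_j=g(S_j),\qquad y(v,x)=H_L.$$
The network has *span at most $b$* if each edge satisfies $j-i\le b$. Thus $b=1$ excludes skip connections, and $b=\infty$ permits every DAG.

Let $v$ be the vector of all weights. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix. For data $(x^p,d^p)$, $1\le p\le J$, the error is
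$$E(v)=\frac12\sum_{p=1}^J\big(y(v,x^p)-d^p\big)^2.$$
Put $q^k=\nabla E(v^k)$ and $\Delta v^{k+1}=v^{k+1}-v^k$. The adaptive momentum rule of [2], with momentum parameter $\tau=s\eta$, updates each weight by
$$\Delta v^{k+1}=s\eta\,|q^k|\operatorname{sgn}(\Delta v^k)-\eta q^k.\tag{2.1}$$
All operations are coordinatewise, and $\operatorname{sgn}0=0$. A run *starts from rest* if $\Delta v^0=0$.

### 2.2 The threshold for convergence

**Assumption 1.**

1. The activation $g$ is $C^2$, with $g(0)=0$ and $|g|,|g'|,|g''|\le1$.
2. The data are *normalized*: $\sum_p\|x^p\|^2\le1$ and $\sum_p(d^p)^2\le1$.
3. The weights satisfy $\|v^k\|\le R$ for all $k\ge0$.

The first condition holds for $\tanh$. We will use two published results. The first concerns descent methods [1, Theorem 3.2].

**Lemma 1.** *Let $f:\mathbb R^n\to\mathbb R$ be real analytic, and let $(v^k)$ be bounded. Suppose that, for some $\delta>0$ and all $k$,*
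$$f(v^k)-f(v^{k+1})\ge\delta\,\|\nabla f(v^k)\|\,\|v^{k+1}-v^k\|,$$
*and that $f(v^{k+1})=f(v^k)$ implies $v^{k+1}=v^k$. Then $(v^k)$ converges.*

The second is the period doubling theorem, in the case of a symmetric Jacobian [11, Sections 4.5 and 5.4].

**Lemma 2.** *Let $\Phi_\eta$ be a smooth family of maps of $\mathbb R^n$ fixing $v^*$. Suppose that $D\Phi_\eta(v^*)$ is symmetric and has a unit eigenvector $w$ with eigenvalue $\mu(\eta)$, where $\mu(\eta_0)=-1$ and $\mu'(\eta_0)<0$. Suppose that at $\eta_0$ the other $n-1$ eigenvalues lie in $(0,1)$. Let $\mathcal A,\mathcal B,\mathcal C$ be the first three derivatives of $\Phi_{\eta_0}$ at $v^*$, and assume*
$$\chi:=\tfrac16\,w\cdot\mathcal C(w,w,w)+\tfrac12\,w\cdot\mathcal B\big(w,(I-\mathcal A)^{-1}\mathcal B(w,w)\big)>0.$$
*Then, for all $\eta>\eta_0$ close enough to $\eta_0$, the map $\Phi_\eta$ has an asymptotically stable two-cycle $v_\pm=v^*\pm\xi w+o(\xi)$. Here $\xi=\xi(\eta)>0$ tends to zero as $\eta\downarrow\eta_0$.*

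For $b\in\{1,2,\dots,\infty\}$, define
$$\kappa_b=\sup_{u>0}\,u\sum_{i=1}^be^{-iu},\qquad \Lambda_b(R)=R^2e^{\kappa_bR^2}.$$
The numbers $\kappa_b$ increase strictly from $1/e$ to the limit $\kappa_\infty=1$. For finite $b$, the supremum is attained at a point $\lambda$. The critical point equation $\sum_ie^{-i\lambda}=\lambda\sum_iie^{-i\lambda}$ gives
$$1/b\le\lambda\le1.\tag{2.2}$$

Fix $R$ and $s$. We call $\eta$ *bad* for a network if there are normalized data and a nonempty open set of initial weights with the following properties.

- Some weight vector of norm less than $R$ fits the data exactly.
- Every run started from rest in the open set satisfies $\|v^k\|\le R$ for all $k$.
- Every such run approaches an orbit of period two or four, at no point of which $\nabla E$ vanishes.

For these runs the weights do not converge, and $\liminf_k\|q^k\|>0$.

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ such that the following hold for all $b\in\{1,2,\dots,\infty\}$, $R\ge1$ and $s\in[0,1)$.*

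1. *There is a tanh network of span at most $b$, depending only on $b$ and $R$, whose bad learning rates contain a dense open subset of $(C_0/\Lambda_b(R),\infty)$.*
2. *Let $0<\eta\le c_0/\Lambda_b(R)$. On any network of span at most $b$, every run of (2.1) satisfying Assumption 1 has nonincreasing error and $\sum_k\|q^k\|^2<\infty$. If $g$ is real analytic, the weights converge to a stationary point.*

**Remark 1.** The data in part 1 depend on $\eta$ and $s$, and the network is very wide. The width is needed only for the factor $R^2$. For finite $b$ and $R\ge2$, a network with one node per layer and $L\le bR^2+2$ already has a dense set of bad rates above an absolute multiple of $e^{-\kappa_bR^2}$. This is shown at the end of Section 4.

**Remark 2.** Part 2 allows any initial increment. Its proof also covers momentum that is normalized matrix by matrix, or over the whole weight vector. In both parts, the weights of skip connections are trained and count towards $\|v\|$.

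## 3 Examples

In this section $b$ is finite and $\kappa=\kappa_b$. From now on, $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

### 3.1 A linear network with extremal gain

**Lemma 3.** *For $r\ge1$, there is a nonnegative $n\times n$ matrix $U$, with $2\le n\le br^2+2$ and $\|U\|\le r$, such that $U_{ij}=0$ unless $0<j-i\le b$, and*
$$G:=\big((I-U)^{-1}\big)_{1n}\quad\text{satisfies}\quad G^2\ge e^{\kappa r^2-2}.$$

*Proof.* Put
$$a=\frac\lambda\kappa=\Big(\sum_{i=1}^be^{-i\lambda}\Big)^{-1}\ge\frac1b,\qquad n=2+\Big\lfloor\frac{r^2-1}{a}\Big\rfloor.$$
Let $a_j=a$ for $2\le j<n$, and let $a_n=1$. Starting from $X_1=1$ and $X_j=0$ for $j\le0$, define for $2\le j\le n$
$$T_j=\sum_{i=1}^bX_{j-i},\qquad X_j=a_jT_j,\qquad U_{ij}=\sqrt{a_jX_i/T_j}\quad(0<j-i\le b).$$
Column $j$ has squared norm $a_j$, so $\|U\|^2=(n-2)a+1\le r^2$. Also $\sum_i\sqrt{X_i}\,U_{ij}=\sqrt{X_j}$ for $j\ge2$. Hence $(\sqrt{X_j})_j$ is the first row of $(I-U)^{-1}$, and $G^2=T_n$.

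For $0\le i\le b$, let $\beta_i=a\sum_{k=1}^{b-i}e^{-k\lambda}\in[0,1]$. Then $\beta_0=1$, $\beta_b=0$ and $e^\lambda\beta_i=a+\beta_{i+1}$. It follows that $Y_j=\sum_{i=0}^{b-1}\beta_iX_{j-i}$ satisfies $Y_1=1$ and $Y_{j+1}=e^\lambda Y_j$ for $1\le j\le n-2$. Therefore
$$G^2=T_n\ge Y_{n-1}=e^{\lambda(n-2)}\ge e^{\kappa(r^2-1)-\lambda}\ge e^{\kappa r^2-2}.\qquad\square$$

### 3.2 A tanh network with a large gradient

Let $\mathcal N(b,L,N)$ be the tanh network with $l_0=\dots=l_{L-1}=N$ and $l_L=1$ that contains every edge of span at most $b$. We simulate $U$ in wide layers, where tanh is almost linear. One further layer cancels the large signal before it can saturate the output, while keeping its derivative large.

**Lemma 4.** *For $R\ge1$, there are a network $\mathcal N(b,L,N)$ with $L\ge2$, weights $v^\circ$ with $\|v^\circ\|<R$, and an input $x$ with positive coordinates and $\|x\|=1/2$, such that*
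$$\|\nabla_vy(v^\circ,x)\|^2\ge c\,\Lambda_b(R).$$

*Proof.* Let $R_0$ be a large absolute constant. For $R\le R_0$, take $L=2$, $N=1$ and $x=v_{(0,1)}=v_{(1,2)}=1/2$, with any remaining weight zero. The gradient norm is then bounded below by an absolute constant, which suffices.

For $R>R_0$, apply Lemma 3 with $r^2=R^2-9$. We may assume $G\ge1$. The polynomial $G(\theta)=((I-\theta U)^{-1})_{1n}$ has nonnegative coefficients, so $\log G(\theta)$ is convex in $\log\theta$. Theorem 2, whose proof does not use this section, gives $G(1/2)^2\le e^{7+\kappa r^2/4}$. Since $\kappa\ge1/e$, we obtain
$$\frac{G'(1)}{G}\ge\frac{\log G(1)-\log G(1/2)}{\log2}\ge\frac{3\kappa r^2/4-9}{2\log2}\ge cR^2.\tag{3.1}$$

Set $L=n+2$ and $M=\lceil G^2\rceil$, and take $N\ge2M$. With the unit row vector $\mathbf u=N^{-1/2}(1,\dots,1)$, put
$$x=\mathbf u/2,\qquad v_{(0,1)}=\mathbf u^{\mathsf T}\mathbf u,\qquad v_{(i,j)}=\theta\,U_{ij}\,\mathbf u^{\mathsf T}\mathbf u\quad(1\le i<j\le n).$$
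Then $H_j=h_j(\theta)\mathbf u$ for $1\le j\le n$, where
$$h_1=g_N(1/2),\qquad h_j=g_N\Big(\theta\sum_iU_{ij}h_i\Big)\ \ (j\ge2),\qquad g_N(t)=\sqrt N\tanh\frac t{\sqrt N}.$$
As $N\to\infty$, the function $g_N$ tends to the identity in $C^1$ on compact sets. Hence $h_n(1)\to G/2$ and $h_n'(1)\to G'(1)/2$. Fix $N$ so large that
$$t_0:=h_n(1)/\sqrt M\in[1/4,1],\qquad h_n'(1)\ge G'(1)/4.$$

In layer $n+1$, give $M$ nodes the incoming vector $\mathbf u^{\mathsf T}/\sqrt M$ from layer $n$, and give another $M$ nodes twice that vector. Connect each node of the first group to the output with weight $\tanh(2t_0)/\sqrt M$. For the second group use $-\tanh(t_0)/\sqrt M$. All other weights are zero. Call the resulting vector $v(\theta)$ and let $v^\circ=v(1)$. Then
$$\|v^\circ\|^2\le1+r^2+5+2<R^2.$$

With $t=h_n(\theta)/\sqrt M$, the input to the last node is
$$S_L=\sqrt M\,\big(\tanh(2t_0)\tanh t-\tanh(t_0)\tanh2t\big).$$
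This vanishes at $\theta=1$, so
$$\frac{dy}{d\theta}\Big|_{\theta=1}=h_n'(1)\tanh(t_0)\tanh(2t_0)\Big(\frac2{\sinh2t_0}-\frac4{\sinh4t_0}\Big).$$
The factor multiplying $h_n'(1)$ is continuous and positive for $t_0\in[1/4,1]$. By (3.1), the derivative is at least $cR^2G$. Since $\|dv/d\theta\|=\|U\|\le R$, we conclude that $\|\nabla_vy\|\ge cRG\ge cRe^{\kappa R^2/2}$. $\square$

## 4 Proof of the main theorem

### 4.1 Notation and conventions

Write $\kappa=\kappa_b$, where $b$ may again be infinite. We use $\|\cdot\|_{\rm op}$ for the operator norm and $\circ$ for the entrywise product. A block matrix $V=(V_{ij})$ with square diagonal blocks is *$b$-banded* if $V_{ij}=0$ unless $0<j-i\le b$. The number and sizes of the blocks are arbitrary.

### 4.2 Estimates on the resolvent

**Theorem 2.** *Every $b$-banded matrix $V$ satisfies*
$$\|(I-V)^{-1}\|_{\rm op}^2\le e^{7+\kappa_b\|V\|^2}.$$

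Lemma 3 shows that this is optimal up to an absolute factor. For $b=\infty$, apply that lemma with finite spans tending to infinity.

*Proof.* We bound the resolvent by a sum over paths, estimate that sum by relative entropy, and remove the interaction between neighbouring layers by rearrangement.

*(1) (Reduction to a sum over paths).* Let $V$ have $n$ block rows. Let $f$ be a unit row vector and $z=f(I-V)^{-1}$, so that $z_j=f_j+\sum_iz_iV_{ij}$. The Cauchy–Schwarz inequality gives
$$\|z_j\|^2\le a_j\Big(1+\sum_{0<j-i\le b}\|z_i\|^2\Big),\qquad a_j:=\|f_j\|^2+\sum_i\|V_{ij}\|^2.$$
Call $A\subseteq\{1,\dots,n\}$ *admissible* if its consecutive elements differ by at most $b$. This includes the empty set and all singletons. By induction on $j$, the number $\|z_j\|^2$ is at most the sum of $\prod_{i\in A}a_i$ over admissible sets with largest element $j$. Hence
$$\|z\|^2\le Z:=\sum_{A\text{ admissible}}\ \prod_{j\in A}a_j.$$
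Since $\sum_ja_j=1+\|V\|^2$ and $\kappa\le1$, it suffices to prove that all $a_j\ge0$ satisfy
$$\log Z\le6+\kappa\sum_ja_j.\tag{4.1}$$
For $b=\infty$, this follows from $Z=\prod_j(1+a_j)$. So let $b$ be finite. By continuity, we may assume that every $a_j$ is positive.

*(2) (An entropy bound).* Choose a random admissible set with law $P(A)=Z^{-1}\prod_{j\in A}a_j$. Let $\rho_j\in(0,1)$ be the probability that it contains $j$, and put $\rho_j=0$ for $j>n$. Define
$$t_j=\sum_{i>j}\rho_i,\qquad M_j=1-e^{-(\rho_{j+1}+\dots+\rho_{j+b})}+e^{-t_j}.$$

We compare $P$ with a second law. Mark each index $j$ independently with probability $1-e^{-\rho_j}$. Then $M_j$ is the probability that the next mark after $j$ either lies within distance $b$ or does not exist.

Generate a set from left to right as follows. Its first element is the first mark, if there is one. After an element $j$, draw the next mark conditionally on the event just described, and stop if there is none. The result is admissible and has law
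$$Q(A)=\prod_{j\in A}\frac{1-e^{-\rho_j}}{M_j}\ \prod_{j\notin A}e^{-\rho_j}.$$
The inequality $\sum_AP(A)\log(P(A)/Q(A))\ge0$ now reads
$$
\begin{aligned}
\log Z&\le\sum_{j=1}^n\Big(\rho_j\log\frac{a_jM_j}{1-e^{-\rho_j}}+(1-\rho_j)\rho_j\Big)\\
&=\sum_{j=1}^n\rho_j\Big(1+\log\frac{a_jM_j}{e^{\rho_j}-1}\Big).
\end{aligned}\tag{4.2}
$$

*(3) (A common tangent and rearrangement).* By the definition of $\kappa$, we have $1-e^{-bu}\le\kappa(e^u-1)/u$ for $u>0$, with equality at $\lambda$. The left side is concave. The right side equals $\kappa\int_0^1e^{tu}\,dt$ and is convex. Their common tangent $\ell$ at $\lambda$ therefore separates them:
$$1-e^{-bu}\le\ell(u)\le\kappa\,\frac{e^u-1}u.\tag{4.3}$$
This extends to $u=0$ by continuity. The affine function $\ell$ is increasing, and (2.2) gives
$$\ell(0)=1-(1+b\lambda)e^{-b\lambda}\ge1-2/e>0.$$
Consequently $\psi(u)=u/\ell(u)$ is also increasing on $[0,\infty)$.

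Insert the second inequality of (4.3) into (4.2), and then use $\log t\le t-1$ twice:
$$
\begin{aligned}
\log Z&\le\sum_j\rho_j\Big(1+\log\frac{\kappa a_j}{\rho_j}\Big)+\sum_j\rho_j\log\frac{M_j}{\ell(\rho_j)}\\
&\le\kappa\sum_ja_j+\sum_j\psi(\rho_j)\big(M_j-\ell(\rho_j)\big).
\end{aligned}\tag{4.4}
$$
The first inequality of (4.3), applied to the mean of $\rho_{j+1},\dots,\rho_{j+b}$, gives
$$M_j\le\frac1b\sum_{i=1}^b\ell(\rho_{j+i})+e^{-t_j}.$$
For $1\le i\le b$, apply the rearrangement inequality to the cyclic shift by $i$ on $\{1,\dots,n+b\}$. Since $\psi$ and $\ell$ increase and $\psi(0)=0$, it yields
$$\sum_{j=1}^n\psi(\rho_j)\,\ell(\rho_{j+i})\le\sum_{j=1}^n\psi(\rho_j)\,\ell(\rho_j).$$
The last sum in (4.4) is thus at most $\ell(0)^{-1}\sum_j\rho_je^{-t_j}$. Finally, $\rho_j\le1$ implies
$$(1-1/e)\,\rho_je^{-t_j}\le(1-e^{-\rho_j})\,e^{-t_j}=e^{-t_j}-e^{-t_{j-1}},$$
and the right side sums to at most $1$. Since $(1-1/e)^{-1}(1-2/e)^{-1}<6$, we obtain (4.1). $\square$

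### 4.3 Estimates on the Hessian

A second derivative of the output contains several resolvents. Bounding each one separately would multiply the exponent. We avoid this by keeping track of which weights each resolvent uses.

**Lemma 5.** *Let $R\ge1$, and assume parts 1 and 2 of Assumption 1. On every network of span at most $b$,*
$$\|\nabla^2E(v)\|_{\rm op}\le C\Lambda_b(R)\qquad\text{whenever }\|v\|\le R.$$

*Proof.* Fix a sample $(x,d)$. Join the layers into row vectors $H=(H_0,\dots,H_L)$ and $S=(0,S_1,\dots,S_L)$. Then $S=HV$, where $V=(v_{(i,j)})$ is $b$-banded.

Let $r_j=\sum_{i<k\le j}\|v_{(i,k)}\|^2$, and assign layer $j$ to *stage* $\lfloor r_j\rfloor$. Each stage is an interval of layers, possibly empty. The stages run from $0$ to $m_*=\lfloor R^2\rfloor$. Let $P_m$ be the coordinate projection onto stage $m$, and put $\omega=e^{\kappa/2}$. Since $\kappa\ge1/e$, we have $\sum_{i=0}^m\omega^i\le C\omega^m$.

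Let $K$ be $(I-VD)^{-1}$ or $(I-DV)^{-1}$, where $D$ is diagonal with entries in $[-1,1]$. By triangularity, $P_mKP_n=0$ for $m>n$. For $m\le n$, this block can be computed from the principal submatrices on stages $m,\dots,n$. That submatrix of $V$ has squared Frobenius norm at most $n-m+1$. Theorem 2 gives
$$\|P_mKP_n\|_{\rm op}\le C\omega^{n-m}.\tag{4.5}$$

Because $|g(t)|\le|t|$, we can write $H=(x,0,\dots,0)+HVD_0$ for such a diagonal matrix $D_0$. Hence
$$\|HP_m\|\le C\omega^m\|x\|.$$

Now differentiate along a line in weight space, with $\|\dot V\|=1$. Put $\beta_m=\|\dot VP_m\|$. Then $\sum_m\beta_m^2=1$, so $\sum_m\beta_m\le2R$. Let $D$ have diagonal $g'(S)$ on layers $1,\dots,L$ and zero on layer $0$. The chain rule gives
$$\dot S=H\dot V(I-DV)^{-1},\qquad\dot H=\dot SD,$$
$$\ddot H=\big(2\dot H\dot VD+g''(S)\circ\dot S\circ\dot S\big)(I-VD)^{-1}.\tag{4.6}$$
Only stages up to $m$ contribute to $H\dot VP_m$, so its norm is at most $C\beta_m\omega^m\|x\|$. By (4.5),
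$$\|\dot HP_n\|\le\|\dot SP_n\|\le C\sum_{m\le n}\beta_m\,\omega^m\omega^{n-m}\|x\|\le CR\,\omega^n\|x\|.$$
Stage $m$ of the first factor in (4.6) therefore has norm at most
$$CR\beta_m\omega^m\|x\|+CR^2\omega^{2m}\|x\|^2.$$
Apply (4.5) again and sum over $m$. With $X=\omega^{m_*}\|x\|$, we have shown
$$|y|\le\min(1,CX),\qquad|\dot y|\le CRX,\qquad|\ddot y|\le CR^2(X+X^2).$$
Since $|y-d|\le\min(2,CX+|d|)$, the sample's contribution to $\ddot E$ satisfies
$$|\dot y^2+(y-d)\ddot y|\le CR^2(X^2+d^2).$$
Summing over normalized data gives $|\ddot E|\le CR^2(\omega^{2m_*}+1)\le C\Lambda_b(R)$. $\square$

#### 4.3.1 Proof of convergence

Let $c_0$ be the reciprocal of the constant in Lemma 5. For $\eta\le c_0/\Lambda_b(R)$, the Hessian has norm at most $1/\eta$ on the ball of radius $R$.

The rule (2.1) gives $\|\Delta v^{k+1}+\eta q^k\|\le s\eta\|q^k\|$. We square this inequality and apply Taylor's theorem on the segment from $v^k$ to $v^{k+1}$, which lies in the ball:
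$$E(v^{k+1})-E(v^k)\le q^k\cdot\Delta v^{k+1}+\frac{\|\Delta v^{k+1}\|^2}{2\eta}\le-\frac{(1-s^2)\eta}2\,\|q^k\|^2.$$
Thus the error is nonincreasing, and $\sum_k\|q^k\|^2<\infty$ because $E\ge0$. We also have $\|\Delta v^{k+1}\|\le2\eta\|q^k\|$, so both descent conditions of Lemma 1 hold. For analytic $g$ the weights therefore converge, and the limit is stationary. This proves part 2 of Theorem 1. $\square$

### 4.4 Construction of periodic orbits

Fix a network $\mathcal N(b,L,N)$ with $L\ge2$, and let $W$ be its number of weights. Fix an input $x$ with positive coordinates and $\|x\|\le1/2$, and write $\gamma(v)=\nabla_vy(v,x)$.

We first remove some degeneracies. The use of complex continuation to distinguish the parameters of a deep tanh network follows an idea of Fefferman [9].

**Lemma 6.** *For a dense set of $v\in\mathbb R^W$, all of the following hold.*

1. *No coordinate of $\gamma(v)$ is zero.*
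2. *The vectors $\gamma(v)$ and $\nabla\|\gamma\|^2(v)$ are linearly independent.*
3. *For every $\varepsilon>0$, there are $W$ inputs $x'$ of norm less than $\varepsilon$ whose gradients $\nabla_vy(v,x')$ span $\mathbb R^W$.*

*Proof.* A nonzero real analytic function has a closed, nowhere dense zero set. We show that each property holds off such a set.

(1) When all weights are positive, the product of the coordinates of $\gamma$ is positive.

(2) Set the weights leaving the input to zero, and all others to $t>0$. Every hidden output vanishes, so $\gamma$ is supported on the input weights. Its coordinates are polynomials in $t$ with nonnegative coefficients, and some are nonconstant because $L\ge2$. The direction of increasing $t$ is thus orthogonal to $\gamma\ne0$, but not to $\nabla\|\gamma\|^2$. The Gram determinant of the two vectors is nonzero at this point.

(3) Let $g_j$ be the $j$-th iterate of $\tanh$, with $g_0(u)=u$. We claim that $g_0,\dots,g_m$ are algebraically independent on every real interval. This is clear for $m=0$.

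Suppose that a polynomial $F$ satisfies $F(g_0,\dots,g_m)=0$ on an interval. The identity extends to $\mathbb R$. It then extends to a half-plane $\operatorname{Re}u>u_0$, where $\tanh u$ is close to $1$ and all these iterates are holomorphic. Translation by $\pi\mathrm i$ preserves $g_1,\dots,g_m$. Hence $F(\,\cdot\,,g_1(u),\dots,g_m(u))$ has infinitely many roots for each large real $u$, and all its coefficients vanish. In the variable $\tanh u$, these are relations among $g_0,\dots,g_{m-1}$. The claim follows by induction.

Now take $v_{(j-1,j)}=I$ for $j<L$, let $v_{(L-1,L)}$ consist of ones, and set all other weights to zero. On an input $x'$, node $a$ of layer $j<L$ has output $H_j^a=g_j(x'_a)$. These functions are algebraically independent, by the claim and because different $a$ involve different variables. The derivative of $y$ in the weight from node $a$ of layer $i$ to node $a'$ of layer $j$ is
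$$(1-y^2)\,H_i^a\prod_{k=j}^{L-1}\big(1-(H_k^{a'})^2\big).$$
After division by $1-y^2$, each of these polynomials has a single monomial of top degree, and that monomial determines the edge. The $W$ derivatives are therefore linearly independent functions of $x'$.

Choose $W$ inputs at which their determinant is nonzero. This determinant is analytic in $v$. Wherever it does not vanish, the derivatives are linearly independent functions of $x'$. By analyticity they remain independent on every ball, which gives property 3. $\square$

**Lemma 7.** *For each $s\in[0,1)$ there is a number $z_s\in(1,8]$, depending only on $s$, with the following property. If $\|v^\circ\|<R$ and $\gamma(v^\circ)\ne0$, then every neighbourhood of $z_s/\|\gamma(v^\circ)\|^2$ contains an open interval of bad learning rates.*

*Proof.* We construct a minimum with one steep direction, find a stable cycle of gradient steps near it, and check that the momentum rule selects exactly those steps.

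*(1) (The data).* Choose $v^*$ as in Lemma 6, as close to $v^\circ$ as needed and with $\|v^*\|<R$. Write $\gamma=\gamma(v^*)$. As inputs take $x^1=x$ and the $W$ inputs of norm less than $\varepsilon$ from that lemma. Set $d^p=y(v^*,x^p)$. Since $y(v,0)\equiv0$ and $|d^1|<1$, these data are normalized for small $\varepsilon$.

We have $E(v^*)=0$. The Hessian $A=\nabla^2E(v^*)$ is the sum of the outer products of the vectors $\nabla_vy(v^*,x^p)$, so it is positive definite. Let $\sigma$ be its largest eigenvalue and let $\nu_i>0$ be the others, with orthonormal eigenvectors $w$ and $w_i$.

As $\varepsilon\to0$, every derivative of $E$ at $v^*$ tends to that of $E_0(v)=\frac12(y(v,x)-d^1)^2$. With a suitable sign for $w$, it follows that
$$\sigma\to\|\gamma\|^2,\qquad w\to w_0:=\gamma/\|\gamma\|,\qquad\nu_i\to0.$$
For $u\perp\gamma$, differentiation at $v^*$ gives
$$D^3E_0(w_0,w_0,u)=2D_v^2y(\gamma,u)=u\cdot\nabla\|\gamma\|^2.$$
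Put $T_i=D^3E(v^*)(w,w,w_i)$. By part 2 of Lemma 6, the sum $\sum_iT_i^2$ has a positive limit as $\varepsilon\to0$.

*(2) (A stable cycle).* Let $\Psi_h(v)=v-h\nabla E(v)$. Define $\Phi_\eta(v)=\Psi_{h_2}(\Psi_{h_1}(v))$, where
$$(h_1,h_2)=\begin{cases}\big((1-s)\eta,\ 0\big),&s\le3/4,\\ \big((1+s)\eta,\ (1-s)\eta\big),&s>3/4.\end{cases}$$
The Jacobian of $\Phi_\eta$ at $v^*$ is the symmetric matrix $(I-h_2A)(I-h_1A)$. Its eigenvalue on $w$ is $\mu=\alpha_1\alpha_2$, where $\alpha_j=1-h_j\sigma$. This depends only on $s$ and $z=\eta\sigma$.

If $s\le3/4$, then $\mu=-1$ at $z_s=2/(1-s)\in[2,8]$. If $s>3/4$, then $\mu=1-2z+(1-s^2)z^2$. On $[1,2]$ this has negative derivative and falls from $-s^2>-1$ to $1-4s^2<-1$. It therefore equals $-1$ at some $z_s\in(1,2)$.

Put $\eta_0=z_s/\sigma$. In both cases we have, at $\eta_0$,
$$\mu'(\eta_0)<0,\qquad\alpha_1<0<\alpha_2,\qquad h_1\alpha_2+h_2\alpha_1=-\frac{\partial\mu}{\partial\sigma}>0.\tag{4.7}$$

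In the notation of Lemma 2, the chain rule gives
$$w_i\cdot\mathcal B(w,w)=-\big[h_1(1-h_2\nu_i)+h_2\alpha_1^2\big]T_i,$$
$$w\cdot\mathcal B(w,w_i)=-\big[h_1\alpha_2+h_2\alpha_1(1-h_1\nu_i)\big]T_i.$$
The term of $\chi$ containing $\mathcal C$ stays bounded as $\varepsilon\to0$. So does the contribution from the component of $\mathcal B(w,w)$ along $w$. Thus
$$\chi=O(1)+\frac12\sum_iT_i^2\,\frac{\big[h_1(1-h_2\nu_i)+h_2\alpha_1^2\big]\big[h_1\alpha_2+h_2\alpha_1(1-h_1\nu_i)\big]}{1-(1-h_1\nu_i)(1-h_2\nu_i)}.$$
By (4.7), both brackets have positive limits. The denominators tend to zero through positive values. Hence $\chi\to+\infty$.

Fix $\varepsilon$ so small that $\chi>0$, that $2\eta_0\nu_i<1$ for all $i$, and that $\eta_0$ lies in the interior of the given neighbourhood. By part 1 of Lemma 6, we may also require that $w$ has no zero coordinate. For $\eta$ slightly above $\eta_0$, Lemma 2 now gives an asymptotically stable cycle $v_\pm=v^*\pm\xi w+o(\xi)$ of $\Phi_\eta$.

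*(3) (The momentum rule follows the cycle).* Since $s<1$, each coordinate of $\Delta v^k$ has the opposite sign to that of $q^{k-1}$. If every coordinate of the gradient changes sign between times $k-1$ and $k$, the next step of (2.1) is therefore $\Psi_{(1-s)\eta}$. If every coordinate keeps its nonzero sign, the next step is $\Psi_{(1+s)\eta}$.

At a point $v^*+t\xi w+o(\xi)$ with fixed $t\ne0$, the gradient is $t\sigma\xi w+o(\xi)$. For small $\xi$, its sign vector is $\operatorname{sgn}(t)\operatorname{sgn}(w)$. Call $\operatorname{sgn}(t)$ the sign of the point.

For $s\le3/4$, the points $v_+,v_-$ have signs $+,-$. The rule selects the step size $(1-s)\eta=h_1$ each time, as required. For $s>3/4$, consider the four points
$$v_+,\qquad\Psi_{h_1}(v_+),\qquad v_-,\qquad\Psi_{h_1}(v_-).$$
They correspond to $t=1,\alpha_1,-1,-\alpha_1$, with $\alpha_1$ evaluated at $\eta_0$, so their signs are $+,-,-,+$. The rule selects $h_1$ at $v_\pm$ and $h_2$ at the other two points. In both cases we have a periodic orbit of (2.1), and the gradient does not vanish on it.

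From rest, the first step is $\Psi_\eta$. At $\eta_0$, its Jacobian at $v^*$ has eigenvalues $1-z_s<0$ and $1-\eta_0\nu_i>0$. By the inverse function theorem with parameter $\eta$, there is a point
$$v^0=v^*+\frac{\alpha_1}{1-z_s}\,\xi w+o(\xi)\qquad\text{with}\qquad\Psi_\eta(v^0)=\Psi_{h_1}(v_+).$$
Its sign is $+$, like that of $v_+$. The run from $v^0$ therefore follows the periodic orbit from time $1$ onwards.

For $\eta$ close to $\eta_0$, this run lies in the open ball of radius $R$. All the sign conditions are strict, and the cycle of $\Phi_\eta$ is asymptotically stable. Hence every run started from rest close enough to $v^0$ uses the same step sizes, stays in the ball, and approaches the same orbit. $\square$

#### 4.4.1 Proof of non-convergence

Let $b$ be finite, and take the network, weights $v^\circ$ and input $x$ of Lemma 4. The function
$$t\mapsto\|\nabla_vy(v^\circ,tx)\|^2,\qquad0\le t\le1,$$
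is continuous, vanishes at $0$, and is at least $c\Lambda_b(R)$ at $1$. It therefore takes every value in $(0,c\Lambda_b(R)]$. Apply Lemma 7 to the inputs $tx$. Every neighbourhood of every number above $8/(c\Lambda_b(R))$ then contains an open interval of bad rates.

For $b=\infty$, use a finite span $b'$ with $\kappa_{b'}R^2\ge R^2-1$, so that $\Lambda_{b'}(R)\ge\Lambda_\infty(R)/e$. This proves part 1 of Theorem 1. $\square$

For Remark 1, apply Lemma 3 with $r^2=R^2-1$. In $\mathcal N(b,n,1)$, set the input weights to zero and put $v_{(i,j)}=U_{ij}$ for $i\ge1$. At $x=1/2$ we have $\partial y/\partial v_{(0,1)}=G/2$, so $\|\nabla_vy\|^2\ge ce^{\kappa R^2}$. The argument above then applies unchanged.

## 5 Conclusion

For tanh networks with scalar output, normalized data and weights of Euclidean norm at most $R\ge1$, we have determined the best uniform learning rate in the convergence theorem of [2] up to absolute constants. It has order $R^{-2}e^{-\kappa_bR^2}$ for every momentum ratio $s<1$. The architecture enters only through the length of the longest connection, and unrestricted skip connections multiply the sequential exponent by $e$.

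Our periodic orbits lie close to a global minimum. They obstruct convergence of the weights and decay of the gradient, but they need not have large error. It remains open how large the limiting error can be near the threshold, and what the threshold is when the output dimension is unbounded, as for autoencoders.
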